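# On the memory needed for global convergence of SQP methods for nonlinearly constrained optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

SQP methods without a penalty function replace the penalty parameter by a filter, a funnel or a tolerance, which is again inherited from earlier iterations. We ask whether this inheritance can be avoided. We consider deterministic methods whose tangential steps, on separable problems, are bounded and do not go uphill.

Suppose that such a method accepts a short full SQP step (with the identity or the exact Hessian) whenever the step is exactly feasible and reduces the objective nearly as predicted. We prove that if its memory is bounded, then it is not globally convergent, whatever other tests it uses. It fails on a smooth problem with three variables, one constraint, compact level sets and a constraint gradient bounded away from zero. One stored integer is enough for convergence.

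If such steps may be refused, no memory is needed. We give a method that passes on only the iterate, converges globally under standard boundedness assumptions and a uniform constraint qualification, and converges quadratically under the standard local assumptions. Its complexity bound deteriorates as the starting point approaches the feasible set. We prove that no memoryless method of our class with bounded trial steps has a bound that is uniform in the starting point.

## 1 Introduction

We study methods for the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\qquad x\in X=\{x\in\mathbf R^n\mid x_i\ge0,\ i\in\mathcal I\},\tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are smooth and $\mathcal I\subset\{1,\dots,n\}$.

For unconstrained minimization, and for equations whose Jacobian has full rank, backtracking gives globally convergent iterations of the form $x_{k+1}=\mathcal T(x_k)$. They need no constants of the problem, and only the point is passed from one iteration to the next. Sequential quadratic programming (SQP) methods for (1) are different. Methods based on Han's merit function [9] carry a penalty parameter, whose convergence theory requires that it eventually stop decreasing.

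Methods without a penalty function carry something else. This may be a filter [7], a decreasing bound on the infeasibility [4, 8, 10], an index into a prescribed null sequence [13], or an accumulated sum of gradient norms [3]. The fixed-step method analyzed by Bai and Mei [2] carries nothing, but its step size depends on constants of the problem.

Yamashita and Yabe [15] come close to removing the inherited quantity. They alternate restoration and minimization within a tolerance on $\|g\|$, and they compute this tolerance from the residual of the optimality conditions at the current point. However, the tolerance is then held fixed for an unbounded number of inner steps. Could it be recomputed at every step? More generally, can any test that looks only at the last few iterations replace the penalty parameter?

We answer this question for deterministic methods whose tangential steps on separable problems are bounded and do not go uphill. This is condition (M1) of Section 3. Roughly speaking, we call a short full SQP step *perfect* if it lands exactly on the constraints and reduces $f$ nearly as predicted.

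1. No method that accepts perfect steps and has bounded memory is globally convergent (Theorem 1). Bounded memory allows a complete record of a fixed number of past iterations, together with finitely many internal states. The method may use all derivatives, arbitrary acceptance tests, second-order corrections and restoration phases. One unbounded integer suffices for convergence (Proposition 1).

2. A method that refuses perfect steps needs no memory. Under standard boundedness assumptions and a uniform Mangasarian–Fromovitz condition, our method reaches residual $\varepsilon$ from an infeasible point $x_0$ in $O(\varepsilon^{-2}+\varepsilon^{-1}\|g(x_0)\|^{-1/2})$ evaluations (Theorem 2). It converges quadratically under the standard local assumptions (Theorem 3).

3. No memoryless method with bounded trial steps has a complexity bound that is uniform in the starting point (Theorem 4 and Corollary 1). This holds whether or not it accepts perfect steps.

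The obstruction is as follows. A method that follows a curved constraint evaluates finitely many points in finite time, so it may not have seen a thin layer around the feasible set. If $f$ is high inside this layer, restoration undoes the progress already made. A method that forgets this event can be made to repeat it.

The closest negative results known to us concern particular rules. Chamberlain [6] showed that Powell's rule, which lets the penalty parameters decrease, can cycle. Ascher and Osborne [1] found cycling for the natural criterion function for equations. The example of Wächter and Biegler [14] applies to a class of interior point methods, but it rests on the interaction between bounds and linearized equations. Our proofs use the resisting oracle of Nemirovski and Yudin [11] and a standard extension argument for diffeomorphisms [12]. Bounds of order $\varepsilon^{-2}$ for methods with memory go back to work such as [5].

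Section 2 fixes the notation. Section 3 describes the class of methods and our algorithm. Section 4 treats global convergence, and Section 5 treats rates of convergence. The symbol $\|\cdot\|$ always stands for the Euclidean norm or the corresponding operator norm.

## 2 Notations

Let $A(x)$ be the Jacobian of $g$, and let $L(x,y,z)=f(x)-y^tg(x)-z^tx$. Let $t(x)$ solve

$$\text{minimize }\nabla f(x)^tt+\tfrac12\|t\|^2\quad\text{subject to}\quad A(x)t=0,\quad x+t\in X.\tag{2}$$

We set

$$\theta(x)=\|g(x)\|,\qquad \chi(x)=\|t(x)\|,\qquad r(x)=\max\{\theta(x),\chi(x)\}.$$

A point $x\in X$ is a Karush–Kuhn–Tucker (KKT) point if and only if $r(x)=0$. The optimality conditions of (2) give $\nabla f(x)^tt(x)\le-\chi(x)^2$. For a symmetric matrix $H$, the actual and predicted changes in the objective are

$$\Delta f(x;d)=f(x+d)-f(x),\qquad \Delta f_q(x;d)=\nabla f(x)^td+\tfrac12d^tHd.$$

The negative results need only $n=3$, $m=1$ and $\mathcal I=\emptyset$. In that case we write $x=(u,v,w)$. Let $\mathcal P$ be the class of such problems for which

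- $f$ and $g$ are $C^\infty$, and each of their derivatives of order at least one is bounded;
- $f$ is bounded below and $\inf\|\nabla g\|>0$.

Let $\mathcal P_c$ be the subclass in which $f$ has compact level sets. A problem is *separable* on a set if, on that set,

$$f=f_1(u)+f_2(v)+f_3(w),\qquad g=\psi(v),$$

with $f_1$ and $f_3$ convex.

We fix three $C^\infty$ functions on $\mathbf R$.

- The step $\beta$ has values in $[0,1]$, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and satisfies $|\beta'|\le2$.
- The bump $\omega$ has values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$, and has support in $(-1,1)$.
- The function $Q$ is even and convex, equals $\tau^2/2$ on $[-2,2]$, and is affine on $[3,\infty)$.

## 3 Algorithms

### 3.1 The class of methods

An *evaluation* at a point returns the values and all derivatives of $f$ and $g$ there. A *method* consists of a set $\Sigma$ of states, an initial state $\sigma_0$, and a deterministic rule for one iteration.

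Given $(x,\sigma)$, the iteration first evaluates at $x$. It may then evaluate at further points, each chosen from $(x,\sigma)$ and the answers received. Finally it returns $(x^+,\sigma^+)$. On every problem of $\mathcal P$ it must use finitely many evaluations. We assume no continuity, no invariance and no bound on the arithmetic. Backtracking, corrections and a restoration phase may all take place within one iteration.

A method is *memoryless* if $\Sigma$ has one element. It is *globally convergent* if, for every problem of $\mathcal P_c$ and every $x_0$, at least one accumulation point of the iterates is a KKT point.

Fix $\Delta>0$ and one of the two choices $H=I$ and $H=\nabla^2f(x)$. Let $d$ minimize $\Delta f_q(x;d)$ subject to $g(x)+A(x)d=0$. We call the step at $x$ *perfect* if $\nabla^2g(x)=0$, the eigenvalues of $H$ lie in $[\frac12,2]$, and

$$\|d\|\le\Delta,\qquad g(x+d)=0,\qquad \Delta f(x;d)\le\tfrac34\Delta f_q(x;d)<0.\tag{3}$$

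Since $\nabla^2g(x)=0$, the second choice of $H$ is the Hessian of the Lagrangian for every multiplier estimate.

**Conditions M.** Here $R>0$ and the integer $M\ge1$ are constants of the method. Conditions (M1), (M2) and (M4) refer to every state.

**(M1)** If the problem is separable on the slab of points whose first coordinate differs from that of $x$ by at most $R$, then the iteration evaluates and returns only points of this slab. If also $f_1'<0$ on the slab, then $u^+\ge u$.

**(M2)** If the step at $x$ is perfect, then the iteration evaluates only at $x$ and $x+d$, and it returns $x+d$.

**(M3)** Suppose that $M$ consecutive perfect steps are taken through $p_0,\dots,p_M$. Given these points and the answers at them, only finitely many states are possible on arrival at $p_M$, whatever the state was at $p_0$.

**(M4)** On problems with $\inf\|\nabla g\|\ge\frac12$, all points evaluated or returned by the iteration lie within distance $R$ of $x$.

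On a separable problem, least-norm normal steps, corrections and restoration steps change only $v$. A tangential step computed with the identity or the exact Hessian moves $u$ downhill. Thus (M1) holds for the usual steps when the tangential step is bounded.

Condition (M2) concerns line search methods, and trust-region methods that begin each iteration with a radius of at least $\Delta$. A perfect step passes the usual ratio test for $f+\rho\theta$ for every $\rho>0$. Its endpoint lies in every tube or funnel, and it is acceptable to every filter without feasible entries.

Condition (M3) is what we mean by *bounded memory*. It holds if the state consists of the data of the last $M$ iterations and an element of a finite set. In particular, it holds if a penalty parameter, filter or tolerance is computed from the last $M$ iterations, or if the method is restarted every $M$ iterations. Condition (M4) is used only in Section 5.2.

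### 3.2 A method without memory

We return to the general problem (1). The division into restoration and minimization, and the acceptance of an SQP step by its residual, are taken from [15]. The new feature is that the tolerance is read from $\theta(x)$.

For $b\in\mathbf R^m$, let $\nu(x,b)$ be the vector $s$ of least norm satisfying

$$A(x)s=b,\qquad x+2s\in X,\qquad \|s\|\le1.$$

A trial is rejected if this vector does not exist. Below, $g$, $\theta$, $t$, $\chi$ and $r$ without an argument are evaluated at $x$.

**[Restoration Step]**

For $l=1,2,\dots$, set $\lambda=2^{-l}\min\{1,1/\theta\}$ and $x'=x+\nu(x,-\lambda g)$. Return the first $x'$ such that

$$\|g(x')-(1-\lambda)g\|\le\lambda\theta/2.\qquad\square$$

**[Memoryless Algorithm]** (one iteration from $x\in X$)

**(Step 0)** If $\theta=0$, choose a column $i$ of $A(x)$ of largest norm. Increase $x_i$ by $2^{-l}$, where $l\ge0$ is the least integer that makes $g$ nonzero, and return this point.

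**(Step 1)** If $\theta>1$, return the result of one Restoration Step. Otherwise let $\delta$ be the power of two with $\delta/2<\theta\le\delta$.

**(Step 2)** SQP step: Solve (2). Let $y$ be its equality multiplier of least norm, and let $W=\{i\in\mathcal I\mid x_i+t_i=0\}$. With $H=\nabla^2_xL(x,y,0)$, consider

$$\text{minimize }\Delta f_q(x;d)\quad\text{subject to}\quad g+A(x)d=0,\quad (x+d)_W=0.$$

Suppose that $r\le1$, this problem has a unique solution $d$, $x+d\in X$ and $\|d\|^2\le\theta$. Then test $x'=x+d$ and $x'=x+(1-r)d$, and return the first of them that satisfies

$$0<\theta(x')\le\delta/2,\qquad r(x')^{3/2}\le2\theta(x').\tag{4}$$

If no point is returned, go to Step 3.

**(Step 3)** Restoration: If $\chi\le\delta$, repeat the Restoration Step until the infeasibility is at most $\delta/2$, and return the result.

**(Step 4)** Minimization: Set $\mu=\min\{\chi,\sqrt\delta\}$. For $l=1,2,\dots$, set

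$$s=4^{-l}\mu\frac{t}{\chi}+\nu\Big(x,\ 8^{-l}\mu^2\Big(\frac34-\frac\theta\delta\Big)\frac g\theta\Big).$$

Return the first $x+s$ such that

$$\delta/2<\theta(x+s)\le\delta,\qquad \Delta f(x;s)\le-\tfrac12\,4^{-l}\mu\chi.\qquad\square\tag{5}$$

Step 4 keeps the infeasibility in the same dyadic interval, so the next iteration recovers the same $\delta$. The algorithm never returns an exactly feasible point. Hence Step 0 is used at most once, and (M2) fails.

## 4 Global convergence

### 4.1 Preliminary lemmas

The first lemma provides functions whose zeros a method cannot locate exactly.

**Lemma 1** *There are positive numbers $1=\eta_0>\eta_1>\cdots$ with the following property. To each sequence $\xi=(\xi_1,\xi_2,\dots)$ in $\{-1,0,1\}$ correspond a $C^\infty$ function $E_\xi$ supported in $[-1,1]$ and nested intervals $V_j=[c_j-\eta_j,c_j+\eta_j]\subset[-1,1]$, where $c_j$ depends only on $\xi_1,\dots,\xi_j$, such that:*

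(i) *$|E_\xi|,|E_\xi'|,|E_\xi''|\le1/100$, and each derivative of $E_\xi$ is bounded uniformly in $\xi$.*

(ii) *Outside $V_j$, the function $E_\xi$ depends only on $\xi_1,\dots,\xi_j$.*

(iii) *The only zero of $\psi_\xi(\tau)=\tau+E_\xi'(\tau)$ lies in every $V_j$. If $\xi_i=0$ for all $i>j$, then $\psi_\xi(\tau)=\tau-c_j$ on $V_j$.*

(iv) *For fixed $\xi_1,\dots,\xi_{j-1}$, the intervals $V_j$ for $\xi_j=1$ and $\xi_j=-1$ are disjoint.*

*Proof.* Set $c_0=0$. Given $\eta_j$, choose $h_j\in(0,\eta_j/4]$ so small that the derivatives of orders $0,\dots,j+2$ of $h_j\tau\,\omega(\tau/\eta_j)$ are bounded by $2^{-j-1}/100$. Set $\eta_{j+1}=h_j/2$, $c_{j+1}=c_j+\xi_{j+1}h_j$ and

$$E_\xi(\tau)=-\sum_{j\ge0}\xi_{j+1}h_j(\tau-c_j)\,\omega\Big(\frac{\tau-c_j}{\eta_j}\Big).$$

The choice of $h_j$ gives (i), and $\eta_{j+1}<h_j$ gives (iv). The interval $V_{j+1}$ lies in the middle half of $V_j$. The terms with index at least $j$ are therefore supported in $V_j$, which gives (ii).

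On $V_j$, the derivatives of the first $j$ terms add up to $-c_j$. This gives the second assertion of (iii), and it shows that $\psi_\xi$ vanishes at $\lim c_j$. The zero is unique because $\psi_\xi'\ge0.99$. □

Suppose that a problem depends on $\xi$ only through $E_\xi(\tau(x))$ or $E'_\xi(\tau(x))$, where $\tau(x)$ is a shifted coordinate. When a method requests its $j$th evaluation, at $z_j$, we can use (iv) to choose $\xi_j=\pm1$ with $\tau(z_j)\notin V_j$. By (ii), the answer does not depend on the later entries of $\xi$. This defines $\xi$ recursively, and the resulting run is the true run on the problem built from $\xi$.

We say that $\xi$ is chosen *by evasion*. Then $\tau(z_i)\notin V_j$ for all $i\le j$, and changing the entries after $\xi_j$ does not change the first $j$ answers.

A *record* is a finite set $Z\subset\mathbf R^3$ together with a $C^\infty$ germ of $(f,g)$ at each of its points, such that $\nabla f$ and $\nabla g$ are linearly independent at each point. In particular, no point of a record is a KKT point. The next lemma extends any record to a problem that is convex after a change of variables.

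**Lemma 2** *Let $Z$ be a record contained in $U=\{u<T\}$, and let $S>T$. For $C$ sufficiently large, put*

$$F(x)=Q(u-S)+Q(v)+Q(w)-C,\qquad G(x)=v.$$

*There is a diffeomorphism $\Phi$ of $\mathbf R^3$, equal to the identity outside a compact subset of $U$, such that $(F\circ\Phi,G\circ\Phi)$ has the germs of the record. This problem belongs to $\mathcal P_c$, and its two gradients are linearly independent on $U$.*

*Proof.* The gradients of $F$ and $G$ are independent on $U$. For large $C$, each set $\{x\in U\mid F(x)=f(z),\ G(x)=g(z)\}$ with $z\in Z$ is infinite. Choose distinct points $z'$ in these sets.

Complete $(f,g)$ at $z$, and $(F,G)$ at $z'$, to local coordinate systems. Choose the third coordinates to vanish at these points, and choose their signs so that the two Jacobian determinants have the same sign. This gives an orientation-preserving local diffeomorphism $\phi_z$ with $\phi_z(z)=z'$ and $(F,G)\circ\phi_z=(f,g)$ near $z$.

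It remains to extend the germs $\phi_z$. Compactly supported diffeomorphisms of $U$ act transitively on ordered tuples of distinct points, and they preserve orientation. We may therefore assume that $z'=z$.

The family $x\mapsto z+(\phi_z(z+\lambda(x-z))-z)/\lambda$, $0<\lambda\le1$, extends smoothly to $\lambda=0$ and joins $\phi_z$ to its linear part. The linear part can be joined to the identity through matrices with positive determinant. Hence $\phi_z$ is, near $z$, the time-one map of a time-dependent vector field that vanishes at $z$. Cut these fields off outside small disjoint balls in $U$ and add them. The time-one map of the sum is the required $\Phi$. Since $\Phi$ maps $U$ onto itself and is the identity outside a compact set, the last assertions follow. □

### 4.2 Methods with bounded memory

**Theorem 1** *No method satisfying (M1), (M2) and (M3) is globally convergent. That is, for each such method there are a problem in $\mathcal P_c$ and a starting point for which no accumulation point of the iterates is a KKT point.*

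*Proof.* Suppose that the method is globally convergent. We construct a problem in $\mathcal P_c$ on which it cycles.

*(a) Prescribed perfect steps.* Let $0<\|a'-a\|\le\Delta$, let $\varphi\in\mathbf R$, and let $\hat n$ be a unit vector orthogonal to $a'-a$. The *link from $a$ to $a'$ with value $\varphi$* is the following germ at $a$:

$$f(x)=\varphi+\tfrac12\|x-a'\|^2-\tfrac12\|a-a'\|^2,\qquad g(x)=\hat n^t(x-a).$$

Its gradients are independent at $a$. For either choice of $H$, the SQP step at $a$ is $a'-a$. This step is perfect whenever $g(a')=0$ and $f(a')\le\varphi-\frac12\|a'-a\|^2$.

Set $p_i=(i\Delta,0,0)$. For $i=0,\dots,M$, place at $p_i$ the link to $p_{i+1}$ with value $-i\Delta^2/2$, and start the method at $(p_0,\sigma_0)$. By (M2), it moves through $p_0,\dots,p_M$.

By a *history* we mean a record containing these links, together with a finite initial part of the run that evaluates only at points of the record and ends with the $M$ steps from $p_0$ to $p_M$. We have just constructed one history. In (b)–(d) we show that every history has a strictly longer extension.

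*(b) The method leaves the feasible set.* Choose $T$ so that the record lies in $\{u<T\}$. Put $S=T+3+3R$, apply Lemma 2, and consider

$$f=F\circ\Phi+E_\zeta(u-S),\qquad g=G\circ\Phi+\beta(u-T)E'_\xi(v).\tag{6}$$

This problem is in $\mathcal P_c$ and agrees with the record. Count evaluations from the end of the history, and choose both $\zeta$ and $\xi$ by evasion, with $\tau=u-S$ and $\tau=v$ respectively.

The gradients in (6) are independent except on one plane. For $u<T$ this follows from Lemma 2. For $T\le u\le T+1$ we have $f_u\le-2$, $g_v\ge0.99$ and $|f_vg_u|\le0.02$, so $f_ug_v-f_vg_u<0$. For $u\ge T+1$ we have $g_u=0$ and $g_v\ge0.99$, and $f_u$ vanishes only at $u=u^*$, where $u^*-S$ is the zero of $\psi_\zeta$.

By evasion, no evaluated point has $u=u^*$. Every KKT point has $u=u^*\ge S-1$. Global convergence therefore gives an iterate $x_k$, after the history, with

$$u>T+2+R.\tag{7}$$

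Let the evaluation at the start of iteration $k$ be the $j$th one. Replace the entries of $\xi$ after $\xi_j$ by zeros. Let $[c-\eta,c+\eta]$ be the interval $V_j$ belonging to $\xi$. None of the first $j$ evaluations has its $v$-coordinate in this interval. Moreover, $g=v-c$ when $u\ge T+1$ and $|v-c|\le\eta$.

*(c) Restoration raises the objective.* Add to the objective in (6) the term

$$\beta(u-T-1)\,\omega\Big(\frac{v-c}{\eta}\Big)\Big(C+2+\tfrac12(v-c)^2-Q(v)\Big).$$

This changes no answer given so far. Keep $\zeta_1,\dots,\zeta_j$, and choose the remaining entries of $\zeta$ afresh, by evasion on the new problem. We again write $u^*-S$ for the zero of $\psi_\zeta$. The new problem is in $\mathcal P_c$. It is separable on $\{u\ge T+2\}$, with

$$f_1(u)=Q(u-S)+E_\zeta(u-S).$$

All later iterates satisfy (7). Indeed, suppose that the current one does. If $u+R\le S-1$, then $f_1'<0$ on its slab, and (M1) gives $u^+\ge u$. Otherwise (M1) gives $u^+>S-1-2R=T+2+R$. Consequently all later evaluations lie in $\{u>T+2\}$. None has $u=u^*$, so the two gradients are independent at every evaluated point.

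The only KKT point in this region is $x^*=(u^*,c,0)$. By global convergence, it is an accumulation point of the iterates. Near $x^*$,

$$f=f_1(u)+\tfrac12(v-c)^2+\tfrac12w^2+2\ \ge\ 1,\qquad g=v-c,\qquad 0.99\le f_1''\le1.01 .$$

The SQP step there is $d=(-f_1'(u)/h,\ c-v,\ -w)$, where $h=1$ or $h=f_1''(u)$. Taylor's theorem gives

$$g(x+d)=0,\qquad \Delta f(x;d)\le0.97\,\Delta f_q(x;d)<0,\qquad \|x+d-x^*\|\le0.03\,\|x-x^*\|$$

for $x\ne x^*$. Thus, once an iterate is close enough to $x^*$, all further steps are perfect.

No iterate equals $x^*$, so $f$ decreases strictly along these steps, and their endpoints are distinct. By (M2), they involve no other evaluations. Hence one of them ends at a point $a_0$ that has not been evaluated before. Stop just before the evaluation at $a_0$. Enlarge the record by all points evaluated so far, with the germs of the present problem.

*(d) The method returns to its starting point.* Join $a_0$ to $p_0$ by a simple smooth arc that avoids the other points of the record. Subdivide it by points $a_0,a_1,\dots,a_P=p_0$ so finely that

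$$\|a_{i+1}-a_i\|\le\Delta,\qquad \sum_{i<P}\tfrac12\|a_{i+1}-a_i\|^2\le1.$$

Let $\varphi_0\ge1$ be the objective value at $a_0$ in (c), and set $\varphi_{i+1}=\varphi_i-\frac12\|a_{i+1}-a_i\|^2$. For $i<P$, add to the record the link from $a_i$ to $a_{i+1}$ with value $\varphi_i$.

The values of $f$ and $g$ at $a_0$ are unchanged, so the step into $a_0$ is still perfect. The steps along the arc are perfect as well. For the last one, this follows from $f(p_0)=0\le\varphi_P$. By (M2), the method reaches $p_0$ and then moves through $p_1,\dots,p_M$. We have obtained a longer history.

*(e) Conclusion.* By (M3), only finitely many states are possible at the end of a history. After finitely many extensions, the method therefore arrives at $p_M$ in a state in which it has arrived there before. Extend the final record to a problem in $\mathcal P_c$ by Lemma 2. On this problem the run is eventually periodic, and all iterates belong to the record. None of them is a KKT point, which contradicts global convergence. □

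**Remark:** The proof gives more. Either the method fails on one of the finitely many auxiliary problems in (b) and (c), or it cycles exactly on the problem in (e). After a smooth change of variables, the last problem is a convex program with one linear constraint and a unique, nondegenerate KKT point.

The classical penalty line search shows that (M1) and (M2) are compatible with global convergence. We include the short argument.

**Proposition 1** *There is a globally convergent method satisfying (M1) and (M2), with $H=I$, whose state is one positive integer.*

*Proof.* Let $d$ be the SQP step with $H=I$. Replace the state $\rho$ by

$$\max\big\{\rho,\ \lceil(\|\nabla f\|+\|d\|)/\|\nabla g\|\rceil+1\big\}.$$

Then $D=\Delta f_q(x;d)-\rho\theta\le-\frac12\chi^2-\theta$. Halve $\alpha$, starting from $\min\{1,\Delta/\|d\|\}$, until the step $\alpha d$ changes $f+\rho\theta$ by at most $\alpha D/2$. Condition (M1) holds with $R=\Delta$, and (M2) follows from (3).

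The quantity $(f-\inf f)/\rho+\theta$ never increases. Hence $\theta$ and $d$ are bounded, and $\rho$ is eventually constant. The change in $f+\rho\theta$ is at most $\alpha D-\frac12\alpha\|d\|^2+O(\alpha^2\|d\|^2)$, so the accepted values of $\alpha$ are bounded away from zero. It follows that $r(x_k)\to0$. On $\mathcal P_c$ the iterates are bounded, and so they have a KKT accumulation point. □

### 4.3 Global convergence of Memoryless Algorithm

We now consider the general problem (1). By Step 0, it is enough to treat starting points with $\theta_0=\theta(x_0)>0$.

**Assumption G.** There is $K\ge1$ with the following properties.

**(G1)** The functions $f$ and $g$ are $C^2$. On $X$, the function $f$ is bounded below, $\|\nabla f\|\le K$, and $\nabla f$ and $A$ are Lipschitz continuous with constant $K$.

**(G2)** If $x\in X$, $\theta(x)\le2\theta_0$ and $\|b\|\le1/K$, then there is $s$ with $A(x)s=b$, $x+s\in X$ and $\|s\|\le K\|b\|$.

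Condition (G2) is a uniform Mangasarian–Fromovitz condition. The algorithm does not use $K$. We call an iterate *balanced* if $r^{3/2}\le2\theta$.

**Theorem 2** *Suppose that Assumption G holds and $\theta_0>0$. Then each iteration of Memoryless Algorithm uses a bounded number of evaluations, and the following statements hold.*

(i) *$\theta(x_k)\to0$. Infinitely many iterates are balanced, and every accumulation point of the balanced iterates is a KKT point.*

(ii) *For $0<\varepsilon\le1$, an iterate with $r\le\varepsilon$ is obtained after at most*

$$C\big(\varepsilon^{-2}+\varepsilon^{-1}\theta_0^{-1/2}\big)$$

*evaluations. The constant $C$ depends only on $K$ and on upper bounds for $\theta_0$ and $f(x_0)-\inf_Xf$.*

*Proof.* We write $c$ for positive constants that depend only on $K$. The acceptance tests keep all iterates in the region of (G2). In this region, $\nu(x,b)$ exists for $\|b\|\le1/(2K)$. Whenever it exists, $\|\nu(x,b)\|\le2K\|b\|$: use (G2) for small $b$, and use $\|\nu\|\le1$ otherwise.

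*Restoration.* The linearization error in a Restoration Step is at most $2K^3\lambda^2\theta^2$, and $\lambda\theta\le2^{-l}$. The step is therefore accepted for a bounded value of $l$. The accepted point satisfies

$$\theta/4\le\theta(x')\le(1-\lambda/2)\theta,\qquad f(x')-f(x)\le4K^2\big(\theta-\theta(x')\big).\tag{8}$$

Thus $O(\theta_0)$ iterations have $\theta>1$. Step 3 takes a bounded number of Restoration Steps and returns a point with infeasibility in $(\delta/8,\delta/2]$.

*Minimization.* In Step 4 the coefficient of $t$ is at most $1/4$, so $x+s\in X$. Put $\lambda=8^{-l}\mu^2/\delta\le1$. Then

$$\|g+A(x)s\|=\theta+\lambda\big(\tfrac34\delta-\theta\big).$$

This number lies between $\delta/2$ and $\delta$, at distance at least $8^{-l}\mu^2/4$ from both. Since $\|s\|\le(1+K)4^{-l}\mu$, the linearization error is $O(16^{-l}\mu^2)$. Also,

$$\Delta f(x;s)\le-4^{-l}\mu\chi+O(8^{-l}\mu^2),\qquad \mu\le\chi .$$

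Hence (5) holds for a bounded value of $l$, and

$$f(x)-f(x^+)\ge c\,\chi\min\{\chi,\sqrt\delta\}.\tag{9}$$

*Total increase of the objective.* Once $\theta\le1$, Step 4 preserves $\delta$, while Steps 2 and 3 at least halve it. Step 2 increases $f$ by at most $K\sqrt\delta$. By (8), Step 3 increases it by at most $4K^2\delta$, and all uses of Step 1 together increase it by at most $4K^2\theta_0$. The sum of all increases is therefore bounded. Since $f$ is bounded below, the sum of the decreases in (9) is bounded too.

(i) In Step 4 we have $\chi>\delta$, so (9) shows that each value of $\delta$ is left after finitely many iterations. Thus $\theta(x_k)\to0$, and Steps 2 and 3 together are completed infinitely often. A point returned by Step 2 is balanced. So is a point at which Step 3 is performed, since there $r\le\delta\le1$ and $\delta<2\theta$. Along the balanced iterates, $r\to0$.

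The multipliers of (2) are bounded. Indeed, if $y\ne0$, take $s$ in (G2) for $b=y/(K\|y\|)$. The optimality conditions of (2) give

$$\|y\|/K\le(\nabla f+t)^t(s-t)\le2K(1+K).$$

We may therefore pass to the limit in those conditions along a convergent subsequence of balanced iterates. This proves (i).

(ii) Consider the iterates before the first one with $r\le\varepsilon$. Those returned by Step 2 have $\theta\ge\varepsilon^{3/2}/2$. Those returned by Step 3 have $\theta>\delta/8>\varepsilon/8$. Those returned by Step 1 have $\theta>1/4$. Hence Steps 2 and 3 are completed $O(1+\log(1/\varepsilon))$ times, and

$$\delta\ge\min\{\theta_0,\varepsilon^2/8\}$$

throughout. In Step 4 we have $\chi=r>\varepsilon$. By (9), each such iteration decreases $f$ by at least $c\,\varepsilon\min\{\varepsilon,\sqrt{\theta_0}\}$. The bound follows. □

Assumption G holds for every problem in $\mathcal P$. The objective is bounded above along the iterates, so the iterates are bounded on $\mathcal P_c$. Thus Memoryless Algorithm is globally convergent in the sense of Section 3.1.

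It satisfies (M3) trivially. On a separable slab, $\nu$ changes only $v$, while $t$ and $d$ move $u$ downhill by at most one, so (M1) holds. If $\|\nabla g\|\ge\frac12$, the accepted steps within Step 3 have total length at most $4$, and (M4) holds with $R=5$. Therefore (M2) cannot be omitted from Theorem 1.

## 5 Rate of convergence

### 5.1 Quadratic convergence of Memoryless Algorithm

**Theorem 3** *Under the assumptions of Theorem 2, let $x^*$ be an accumulation point of the balanced iterates. Suppose that the Hessians of $f$ and $g$ are Lipschitz continuous near $x^*$. Suppose also that the linear independence constraint qualification, strict complementarity and the second-order sufficient condition hold at $x^*$. Then all but finitely many iterations end in Step 2, and the whole sequence converges Q-quadratically to $x^*$.*

*Proof.* Let $(y^*,z^*)$ be the multipliers and $W^*$ the set of active bounds at $x^*$. For $x\in X$ near $x^*$, put $e=\|x-x^*\|$. By linear independence, the system

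$$\nabla f(x)+t-A(x)^ty-z=0,\quad A(x)t=0,\quad (x+t)_{W^*}=0,\quad z_i=0\ \ (i\notin W^*)$$

has a unique solution $(t,y,z)=(0,y^*,z^*)+O(e)$. By strict complementarity, this is the solution of (2) with its multipliers, and $W=W^*$. In particular, $r=O(e)$.

The equations $\nabla_xL=0$, $g=0$, $x_{W^*}=0$, in the unknowns $(x,y,z_{W^*})$, have a nonsingular Jacobian at the solution. The point $(x,y,z_{W^*})$ satisfies them with error $O(r)$, so $e=O(r)$. The vector $d$ of Step 2 exists and is the primal part of the Newton step for these equations. Hence $\|d\|=O(r)$, $x+d\in X$, and both trial points satisfy

$$\|x'-x^*\|=O(r^2),\qquad \theta(x')\le r(x')=O(r^2).\tag{10}$$

Now let $x$ be a balanced iterate sufficiently close to $x^*$. Since $r^2=o(\theta)$, we have $\|d\|^2\le\theta$, and both trial points satisfy $\theta(x')\le\delta/2$. Furthermore,

$$g(x+d)-g(x+(1-r)d)=rA(x)d+O(r^3)=-r\,g(x)+O(r^3).$$

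At least one trial point therefore has

$$\theta(x')\ge r\theta/3\ge r^{5/2}/6 .$$

By (10), $r(x')^{3/2}=O(r^3)$, so this point satisfies (4). Step 2 thus returns a balanced point whose error is $O(e^2)$. The argument applies again at that point, and induction completes the proof. □

### 5.2 No uniform bound without memory

The bound of Theorem 2 grows as $\theta_0\to0$. We now show that no method satisfying (M1) and (M4) has a complexity bound that is uniform in both the starting point and the state.

Put $B=2+3R$. Fix a smooth convex function $F_0$ with $F_0(\tau)=-\tau$ for $\tau\le B$ that is constant for $\tau\ge B+1$. The *easy problems* are

$$f=F_0(u-T),\qquad g=v+\beta(u-T)E'_\xi(v),\tag{11}$$

where $T\in\mathbf R$ and $\xi$ is any sequence as in Lemma 1. A starting point is *admissible* if

$$-R\le u-T\le2+R,\qquad |v|\le R+1.$$

These problems have common bounds on each derivative of order at least one, and they satisfy $\|\nabla g\|\ge0.99$. At admissible points they have common bounds on $\theta$ and on $f-\inf f$. Where $u-T\le B$, we have $\chi=|g_v|/\|\nabla g\|>\frac12$.

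**Theorem 4** *Let a method satisfy (M1) and (M4). Suppose that there is $N$ with the following property: on every easy problem, from every admissible point and every state, the method returns an iterate with $r\le\frac12$ after at most $N$ evaluations. Then there are a problem in $\mathcal P$ and a starting point for which $\inf_kr(x_k)>0$.*

*Proof.* Put $\eta=\eta_N$ and $\ell=B+3+(N+1)R$. For $i=0,1,\dots$, we shall choose a sequence $\xi^i$ that vanishes after its $N$th entry. Let $E_i=E_{\xi^i}$, and let $c^i$ be the center of the corresponding interval $V_N$. Write

$$\tau_i=u-i\ell,\qquad \omega_i(v)=\omega\big((v-c^i)/\eta\big).$$

Define

$$f=-u+\ell\sum_{i\ge0}\Big[\beta(\tau_i-1)\,\omega_i(v)+\beta(\tau_i-B)\big(1-\omega_i(v)\big)\Big],$$

$$g=v+\sum_{i\ge0}\Big[\beta(\tau_i)-\beta(\tau_i-B-1)\Big]E_i'(v).$$

The sums are locally finite. For every choice of the sequences, $f\ge-\ell$, $g_v\ge0.99$, and each derivative of order at least one is bounded. Thus the problem is in $\mathcal P$. We start the method at the origin.

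*Small residuals occur only in the boxes*

$$D_i=\{1\le\tau_i\le2,\ |v-c^i|\le\eta\}.$$

Consider a point outside these boxes with $\theta<\eta/4$. If $1\le\tau_i\le B+1$ for some $i$, then $g=\psi_{\xi^i}(v)$, so $|v-c^i|<\eta/4$ by Lemma 1. It follows that $\tau_i>2$ and $\nabla f=(-1,0,0)^t$. If there is no such $i$, the same formula for $\nabla f$ holds directly. In both cases $\chi>\frac12$. Hence $r\ge\eta/4$ outside the boxes.

*If an iterate has $\tau_i>2+R$, then so do all later iterates.* The problem is separable on $2\le\tau_i\le B$, with $f_1'=-1$. If $2+R<\tau_i\le B-R$, the claim for the next iterate follows from (M1). If $\tau_i>B-R$, it follows from (M4), since $B-2R=2+R$.

*Choice of the sequences.* Suppose that $\xi^0,\dots,\xi^{i-1}$ have been chosen. Let $x_k$ be the first iterate in

$$\{\tau_i>2+R\}\ \cup\ \{\tau_i\ge-R,\ |v|\le R+1\}.$$

By (M4), all evaluations in earlier iterations have $\tau_i<0$ or $|v|>1$. At such points the problem does not depend on $\xi^i,\xi^{i+1},\dots$. Hence the existence of $x_k$, its position and its state $\sigma_k$ are already determined. No earlier iterate lies in $D_i$. If $x_k$ does not exist, or if it has $\tau_i>2+R$, we take $\xi^i=0$, and $D_i$ is never visited.

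Otherwise $x_k$ is admissible for (11) with $T=i\ell$. Run the method on (11) from $(x_k,\sigma_k)$. Choose the first $N$ entries of $\xi^i$ by evasion, with $\tau=v$, and set the others to zero. By hypothesis, this run returns an iterate with $\tau_i>B$ within $N$ evaluations.

Consider the iterations before the first iterate with $\tau_i>2+R$. They number at most $N$. By (M4) and evasion, their evaluations satisfy

$$-(N+1)R\le\tau_i\le2+2R,\qquad |v-c^i|>\eta .$$

By the choice of $\ell$, our problem agrees with (11) near each of these points. The true run is therefore the same during these iterations, and it avoids $D_i$. Afterwards $\tau_i>2+R$ holds forever.

No iterate lies in any box, so $r(x_k)\ge\eta/4$ for all $k$. □

**Corollary 1** *Let $p\ge1$, and let a memoryless method satisfy (M1) and (M4). On $\mathcal P$, the number of evaluations that it needs to reach $r\le\varepsilon$ has no finite bound depending only on*

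- *$\varepsilon$ and bounds on the derivatives of $f$ and $g$ of orders $1,\dots,p$;*
- *a positive lower bound on $\|\nabla g\|$;*
- *upper bounds on $f(x_0)-\inf f$ and $\theta(x_0)$.*

*The same is true for any method satisfying (M1) and (M4) if the bound must hold for every initial state.*

*Proof.* Such a bound, applied to the easy problems with $\varepsilon=\frac12$, would give the number $N$ of Theorem 4. On the problem produced by that theorem, the bound would then fail for $\varepsilon<\eta_N/4$. □

## 6 Concluding remarks

Within the class defined by (M1), a method that accepts perfect steps must retain an unbounded amount of information in order to converge globally. The penalty parameter, the filter, the funnel and the tolerance of [15] are different ways of storing it. Memoryless Algorithm stores it in the infeasibility of the iterate. Corollary 1 shows that, for methods that also satisfy (M4), no such device gives a complexity bound uniform in the starting point.

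Theorem 1 does not contradict the convergence result of [15]. If an outer iteration of that method is counted as one iteration, it has unbounded length and need not end at a perfect step. If the inner steps are counted, its tolerance is a state that is not forgotten.

The bad problems depend on the method and may have very large derivatives. Our results therefore do not exclude memoryless methods tuned to known constants, as in [2]. We have not treated randomized methods, and Theorem 1 does not cover quasi-Newton matrices. Condition (M1) prevents a method from returning to a region it has left, for example by storing an earlier point in the digits of $x$. We have not determined how far it can be weakened.
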